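# On stable consistency of species sampling priors

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper develops a theory of posterior consistency and contraction rates for the whole class of species sampling priors. These are the laws $Q$ of random probability measures

$$\tilde p=\sum_{i\ge1}\tilde p_i\,\delta_{\xi_i}+\tilde p_0P^*,\qquad \tilde p_0=1-\sum_{i\ge1}\tilde p_i\ge0, \tag{1}$$

on a complete separable metric space $\mathbb X$. The prior guess $P^*$ is diffuse and the locations $\xi_i$ are i.i.d. from $P^*$. The nonnegative weights are independent of the locations and have an arbitrary law. We call $Q$ discrete if $\tilde p_0=0$ almost surely (a.s.). The data $X_1,X_2,\dots$ are i.i.d. from $P_0$, and $Q$ is consistent at $P_0$ if the posterior probability of every weak neighbourhood of $P_0$ tends to one a.s.

The general theorems of Schwartz (1965) and Ghosal et al. (2000) do not apply here. Independent draws from a discrete $Q$ are mutually singular, so the model is not dominated, and Kullback–Leibler neighbourhoods have prior probability zero. Existing results therefore rest on formulas for the posterior or on properties of the predictive rule.

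James (2008) and Franssen and van der Vaart (2022) treat the Pitman–Yor process. Jang et al. (2010) characterize consistency through predictive probabilities that satisfy a smoothness condition. Zhang and Hu (2022) consider normalized random measures under a regularity assumption. Camerlenghi et al. (2022) derive Wasserstein rates from a continuity property of the predictive distributions.

Our starting point is the work of De Blasi et al. (2012, 2013) on Gibbs-type priors. They show that, if the probability of a new species tends to $\alpha$, the posterior concentrates at $\alpha P^*+(1-\alpha)P_0$. In their examples $\alpha=0$ for discrete $P_0$, whereas any value in $[0,1]$ can occur for diffuse $P_0$. They interpret this as a sign that such priors are designed for discrete data. Two questions follow. What makes a species sampling prior suited to a given discrete distribution? And is failure at diffuse distributions a necessary price?

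We answer both questions for *stable* consistency, by which we mean consistency that survives mixing $Q$ with any other species sampling prior having the same prior guess. This is the property needed under model averaging or under contamination of the prior. In dominated models, Schwartz's condition survives mixing automatically. Consistency of tail-free priors need not survive it (Freedman and Diaconis, 1983).

Let $e^{-S_n}$ be the prior probability of the observed list of frequencies. Our results are as follows.

- For every prior (1) and every sample, the posterior Hellinger distance to the empirical distribution is bounded in terms of $S_n$ and the number of distinct values (Theorem 1).
- A prior is stably consistent at a discrete $P_0$ if and only if $S_n/n\to0$ a.s., and convergence then holds in total variation. For general $P_0$, the same condition makes the posterior retain the atoms of $P_0$ and replace its diffuse part by the prior guess (Theorem 2).
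- Stable Hellinger rates at discrete $P_0$ have a similar characterization, above a floor set by the number of distinct values and $\log n$ (Theorem 3). Kullback–Leibler conditions on the weights alone suffice, with no sieve or entropy condition (Proposition 1).
- No prior (1) is both stably consistent at all discrete distributions and consistent at a diffuse distribution other than $P^*$. For Gibbs-type priors whose new-species probability on tie-free samples is positive and bounded away from one, we determine the trade-off exactly (Theorem 4).

The sufficient conditions give ordinary consistency and ordinary rates in particular. The necessary conditions concern the stable notions only. For instance, the Dirichlet process is consistent everywhere, but not always stably.

Dividing a prior probability bound by a marginal likelihood is an idea of Schwartz (1965) and Barron (1988); see also Kleijn (2021). Working with frequency lists, and exploiting how few of them there are, comes from Orlitsky et al. (2004) and Acharya et al. (2017). Lemma 1 below is related to the empirical bounds of Cohen et al. (2020) and McAllester and Schapire (2000).

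Section 2 fixes the setting, Section 3 states the results, Section 4 applies them, and Section 5 contains the proofs.

We write $P_n$ for the empirical distribution, $k_n$ for the number of distinct observations, and $(x)_m$ for the rising factorial. The Hellinger distance is defined by $h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. It induces the total variation topology. The positive constants $c,C$ may change from line to line.

## 2. Species sampling priors

A sample from (1) can be generated through labels. Given the weights, let $I_1,\dots,I_n$ be independent, with $I_l=i$ with probability $\tilde p_i$ for $i\ge1$, and $I_l=-l$ with probability $\tilde p_0$. Put $X_l=\xi_{I_l}$, where $(\xi_i)_{i\in\mathbb Z}$ are i.i.d. from $P^*$.

The *profile* of a sample is the list $\lambda=(n_1,\dots,n_k)$ of the frequencies of its distinct values $x_1^*,\dots,x_k^*$, in decreasing order. Let $m_r$ be the number of frequencies equal to $r$. The prior probability of $\lambda$ is

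$$M(\lambda)=\frac{n!}{\prod_jn_j!\,\prod_rm_r!}\;\Pi_k^{(n)}(n_1,\dots,n_k), \tag{2}$$

where $\Pi_k^{(n)}$ is the exchangeable partition probability function (EPPF).

We use the standard version of the posterior (Pitman, 1996). Draw the weights and labels conditionally on the labels having the same ties as the sample. Let $i_j$ be the label attached to $x_j^*$. Put $w_j=\tilde p_{i_j}$ if $i_j\ge1$ and $w_j=0$ otherwise. The posterior is the law of

$$\sum_{j=1}^kw_j\delta_{x_j^*}+\sum_{i\ge1,\ i\notin\{i_1,\dots,i_k\}}\tilde p_i\delta_{\xi_i}+\tilde p_0P^*, \tag{3}$$

with the $\xi_i$ still i.i.d. from $P^*$. It is defined whenever $M(\lambda)>0$. An undefined posterior counts as a failure to converge.

Let $P_0$ have atoms $z_j$ of masses $q_1\ge q_2\ge\cdots$, and put $q_0=1-\sum_{j\ge1}q_j$. Let $\Lambda_n$ be the profile of $X_1,\dots,X_n$, and let $M_0$ be its law under $P_0$. Our two basic quantities are

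$$S_n=-\log M(\Lambda_n),\qquad B_n=\frac{M_0(\Lambda_n)}{M(\Lambda_n)}.$$

Thus $B_n$ is the Bayes factor of the true weights against $Q$.

There are at most $e^{3\sqrt n}$ partitions of the integer $n$, so $M_0(\Lambda_n)\le e^{-4\sqrt n}$ has probability at most $e^{-\sqrt n}$. By the Borel–Cantelli lemma, a.s. for large $n$,

$$0\le S_n-\log B_n=-\log M_0(\Lambda_n)\le4\sqrt n . \tag{4}$$

By the bounded differences inequality, $|k_n-\mathbb Ek_n|\le n^{3/4}$ a.s. for large $n$. If $P_0$ is discrete, then $k_n/n\to0$ and $h(P_n,P_0)\to0$ a.s. In that case concavity of the logarithm also gives

$$L_n:=\sum_{j=1}^{k_n}(1+\log n_j)\le k_n\log(en/k_n)=o(n)\quad\text{a.s.} \tag{5}$$

Let $v_k$ be the prior probability that $k$ observations are all distinct. Then $\alpha_k=v_{k+1}/v_k$ is the probability of a new species after $k$ distinct observations.

The prior is of *Gibbs type* if $\Pi_k^{(n)}=V_{n,k}\prod_j(1-\sigma)_{n_j-1}$ for some real $\sigma<1$. In that case $v_k=V_{k,k}$. Since $\prod_rm_r!\le k!$ and $(1-\sigma)_{r-1}\ge(1-\sigma)(r-2)!$ for $r\ge2$, formula (2) gives

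$$M(\lambda)\ge\frac{n!}{k!}\,V_{n,k}\prod_{j:\,n_j\ge2}\frac{1-\sigma}{n_j^2}. \tag{6}$$

Finally, a *contamination* of $Q$ is a prior $(1-\omega)Q+\omega Q'$, where $0<\omega<1$ and $Q'$ is a species sampling prior with the same $P^*$. It is again of the form (1). Its posterior mixes the two posteriors with weights proportional to $(1-\omega)M(\lambda)$ and $\omega M'(\lambda)$. A property holds *stably* if it holds for every contamination. The choice $Q'=Q$ shows that it then holds for $Q$.

## 3. Consistency of species sampling priors

We begin with an inequality that makes no assumption on the weights or on the origin of the data.

**Theorem 1** *For every species sampling prior, every sample with $S_n<\infty$ and every $t>0$,*

$$Q\Big(n\,h^2(\tilde p,P_n)>2S_n+6k_n+\log n+2+2t\ \Big|\ X_1,\dots,X_n\Big)\le e^{-t}.$$

For discrete $P_0$, consistency in total variation therefore follows from the condition

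$$\text{(S)}\qquad S_n/n\to0\quad P_0^\infty\text{-a.s.}$$

The next theorem shows exactly what (S) means, for every $P_0$.

**Theorem 2** *Let $Q$ be a species sampling prior, let $P_0$ be arbitrary, and put $\bar P_0=\sum_{j\ge1}q_j\delta_{z_j}+q_0P^*$. The following are equivalent.*

*(i) Condition (S) holds.*

*(ii) Under every contamination of $Q$, the posterior converges weakly a.s. to the point mass at $\bar P_0$.*

*(iii) Under all contaminations with $Q'$ discrete, the posterior converges weakly a.s. to one and the same nonrandom point mass.*

*Hence $Q$ is stably consistent at $P_0$ if and only if (S) holds and the diffuse part of $P_0$ equals $q_0P^*$. If $P_0$ is discrete, stable consistency is equivalent to stable consistency in total variation.*

For diffuse $P_0$ we have $\bar P_0=P^*$. The collapse onto the prior guess, which is the extreme case $\alpha=1$ of De Blasi et al. (2012), is thus the only stable limit possible with diffuse data.

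We turn to rates. The posterior *contracts at rate* $\epsilon_n$ if, for every $A_n\to\infty$, the posterior probability of $\{h(\tilde p,P_0)>A_n\epsilon_n\}$ tends to zero in probability.

**Theorem 3** *Let $Q$ be a species sampling prior and let $P_0$ be discrete. Let $\epsilon_n\to0$ satisfy $\mathbb Ek_n+\log n=O(n\epsilon_n^2)$. The posterior contracts stably at rate $\epsilon_n$ if and only if $\log^+B_n=O_P(n\epsilon_n^2)$. In particular, $S_n=O_P(n\epsilon_n^2)$ suffices.*

These criteria can be checked without knowing the EPPF. With the prior weights listed in any order, put $D=\sum_{j\ge1}q_j\log(q_j/\tilde p_j)$.

**Proposition 1** *Let $Q$ be a species sampling prior and let $P_0$ be discrete.*

*(i) If $\mathbb P(D<\epsilon)>0$ for every $\epsilon>0$, then (S) holds.*

*(ii) If $\epsilon_n$ is as in Theorem 3 and $\mathbb P(D<\epsilon_n^2)\ge e^{-Cn\epsilon_n^2}$, the posterior contracts stably at rate $\epsilon_n$.*

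The sufficiency of (S) extends beyond species sampling priors, at the cost of a null set of locations.

**Proposition 2** *Let $\tilde p=\sum_i\tilde p_i\delta_{\xi_i}$ be a random probability measure whose locations may depend on each other and on the weights. Suppose there is $c>0$ such that, given the weights, the law of any $k$ locations is at least $c^k(P^*)^k$. Let $(q_j)$ be a probability sequence at which the species sampling prior with the same weights satisfies (S). Then any fixed version of the posterior is consistent in total variation at $\sum_jq_j\delta_{z_j}$, for $(P^*)^\infty$-almost every $(z_j)$.*

Our last theorem links the two kinds of data. The numbers $\alpha_k$, which describe the response to diffuse data, restrict the discrete distributions that can be learned stably. The relevant condition is

$$\text{(T)}\qquad \frac1n\log\frac1{v_{k_n}}=\frac1n\sum_{i<k_n}\log\frac1{\alpha_i}\to0\quad P_0^\infty\text{-a.s.}$$

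**Theorem 4** *Let $Q$ be a species sampling prior.*

*(i) Condition (T) is necessary for stable consistency at a discrete $P_0$.*

*(ii) If $Q$ is of Gibbs type, with $v_k>0$ for all $k$ and $\limsup_k\alpha_k<1$, then (T) is also sufficient.*

*(iii) If $Q$ is consistent at some diffuse distribution other than $P^*$, then $\alpha_k\to0$.*

*(iv) If $\alpha_k\to0$, there is a discrete $P_0$ at which $S_n/n\to\infty$ a.s. For this $P_0$ and any $\eta\in(0,1)$, there is a $Q'$ such that, for every $\omega\in(0,1)$, the contaminated posterior probability of $\{\tilde p\ge\eta P^*\}$ tends to one a.s.*

*In particular, a prior that is stably consistent at every discrete distribution is inconsistent at every diffuse distribution other than $P^*$.*

Consider a Gibbs-type prior with $\alpha_k\to\alpha<1$. By (ii) and (iv), it is stably consistent at all discrete distributions if and only if $\alpha>0$. This is precisely the case in which De Blasi et al. (2012) find inconsistency at diffuse distributions.

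## 4. Illustration

We first record three facts about a discrete $P_0$.

First, put $\ell_n=\sum_j\log(1+nq_j)$, which is $o(n)$ by dominated convergence. Since $1+\log r\le2\log(1+r)$ for $r\ge1$, Jensen's inequality gives $\mathbb Ek_n\le\mathbb EL_n\le2\ell_n$.

Second, finite entropy of $(q_j)$ implies $\mathbb Ek_n\log n=o(n)$, and hence $k_n\log n=o(n)$ a.s. This follows by dominated convergence from
$$n^{-1}(\log n)\min(1,nq)\le q(1+\log(1/q)).$$

Third, suppose $q_j\asymp j^{-1/\beta}$ with $0<\beta<1$. Then $\ell_n\asymp n^\beta$. The measure (3) gives no mass to unobserved atoms of $P_0$, so $h^2(\tilde p,P_0)\ge\sum_{j>k_n}q_j\ge c\,k_n^{1-1/\beta}$. Thus no species sampling prior contracts faster than $n^{-(1-\beta)/2}$ at such a power law.

**Example 1 (stick-breaking priors)** Let $\tilde p_j=W_j\prod_{i<j}(1-W_i)$. Assume only that each $W_j$, given its predecessors, has a density at least $c\,w^a(1-w)^a$ on $(0,1)$, for some fixed $c>0$ and integer $a\ge0$. This includes i.i.d. beta sticks and i.i.d. probit sticks.

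Put $N_j=n_j+\dots+n_k$. The event that exactly $n_j$ labels equal $j$, for each $j\le k$, gives

$$M(\lambda)\ge\mathbb E\prod_{j=1}^k\binom{N_j}{n_j}W_j^{n_j}(1-W_j)^{N_j-n_j}\ge\big(c\,(n+2a+1)^{-2a-1}\big)^k,$$

by integrating out $W_k,\dots,W_1$ in turn. Hence $S_n\le Ck_n\log(n+1)$.

Every such prior is therefore stably consistent in total variation at every discrete $P_0$ of finite entropy, with rate $(\mathbb Ek_n\log n/n)^{1/2}$. At every power law this is optimal up to a factor $\sqrt{\log n}$.

**Example 2 (normalized random measures)** Normalize a homogeneous completely random measure with Lévy density $\rho$. Assume only that $\rho(s)\asymp s^{-1-\sigma}$ on some interval $(0,s_0)$, where $0<\sigma<1$ and $s_0\le1$. The EPPF in Pitman (2003), together with (2), gives

$$M(\lambda)=\frac n{\prod_rm_r!}\int_0^\infty e^{-\psi(u)}\prod_{j=1}^ka_{n_j}(u)\,\frac{du}u,$$

where
$$\psi(u)=\int(1-e^{-us})\rho(s)\,ds,\qquad a_r(u)=\int e^{-us}\frac{(us)^r}{r!}\rho(s)\,ds.$$

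Let $u\ge2n/s_0$ and $r\le n$. Then $\psi(u)\le Cu^\sigma$. Markov's inequality for a gamma variable of shape $r-\sigma$ gives $a_r(u)\ge cu^\sigma\Gamma(r-\sigma)/r!\ge cu^\sigma r^{-2}$. Restrict the integral to $[U,2U]$, with $U=\max(2n/s_0,k^{1/\sigma})$. Since $U^{\sigma k}\ge k!$, we obtain

$$S_n\le C(n^\sigma+L_n).$$

These priors are stably consistent in total variation at every discrete $P_0$, with rate $((n^\sigma+\ell_n)/n)^{1/2}$. The rate is optimal at power laws with $\beta\ge\sigma$. By Theorem 4, they are inconsistent at every diffuse $P_0\ne P^*$.

**Example 3 (Gibbs-type priors)** The Dirichlet process has $\alpha_k\asymp1/k$, and so does the Poisson mixture in De Blasi et al. (2012). Hence $\log(1/v_k)\sim k\log k$. Both priors are stably consistent at a discrete $P_0$ if and only if $k_n\log n=o(n)$ a.s. The geometric mixture in the same paper has $\alpha_k\to\alpha\in(0,1)$, so it is stably consistent at every discrete $P_0$.

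Their remaining example is the prior of Gnedin (2010), with $\sigma=-1$ and $0<\gamma<1$. It satisfies

$$\frac{n!}{k!}V_{n,k}=\frac nk\,\frac{(1-\gamma)_{k-1}(\gamma)_{n-k}}{(1+\gamma)_{n-1}}\ge(n+1)^{-C}\binom nk^{-1}.$$

By (6), condition (S) holds at every discrete and every diffuse $P_0$. So its consistency in the first case and its collapse onto $P^*$ in the second have the same cause.

For the Pitman–Yor process with $0<\sigma<1$, we have $n!V_{n,k}/k!\ge\sigma^k(n+1)^{-C}$. Hence $S_n\le C(L_n+\log n)$. It contracts stably at rate $(\ell_n/n)^{1/2}$ at every discrete $P_0$, which is optimal at every power law.

## 5. Proofs

For a probability measure $P$ and a sample, let $R$ be the mass that $P$ gives to the complement of the sample. Put

$$\Delta=\max\Big\{\sup_x|P(\{x\})-P_n(\{x\})|,\ \frac{m_1}n-R\Big\}.$$

**Lemma 1** *Let $X_1,\dots,X_n$ be i.i.d. from an arbitrary $P$.*

*(a) $\mathbb E\exp\{\tfrac12nh^2(P,P_n)-3k_n\}\le e\sqrt n$.*

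*(b) For each $t>0$ there are $c>0$ and $n_0$, not depending on $P$, such that $\mathbb P(\Delta>t)\le e^{-cn}$ for $n\ge n_0$.*

*Proof.* Let $P$ have atoms of masses $p_i$, $i\ge1$, and diffuse mass $p_0$.

(a) Let $N$ be Poisson with mean $s>0$, and put $Y=(\sqrt N-\sqrt s)^2$. We first show that

$$\mathbb E\exp\{Y/2-3\cdot\mathbf 1(N\ge1)\}\le1. \tag{7}$$

Stirling's bound and the inequality $r\log(r/s)-r+s\ge(\sqrt r-\sqrt s)^2$ give
$$\mathbb P(N=r)\le(2\pi r)^{-1/2}e^{-(\sqrt r-\sqrt s)^2},\qquad r\ge1.$$
For each integer $m\ge1$, the sum of $r^{-1/2}$ over $m\le\sqrt r<m+1$ is at most $3$. Therefore

$$\mathbb E[e^{Y/2};N\ge1]\le\frac3{\sqrt{2\pi}}\Big(1+2\sum_{i\ge0}e^{-i^2/2}\Big)<6.$$

If $s\le1$, then $Y\le N$ on $\{N\ge1\}$, so the same expectation is at most $e^{-s}(e^{s\sqrt e}-1)\le6s$. The left side of (7) is thus at most $e^{-s/2}+6e^{-3}\min(s,1)$. This is at most one, because $1-e^{-s/2}\ge(1-e^{-1/2})\min(s,1)$ and $6e^{-3}<1-e^{-1/2}$.

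Now take independent Poisson variables $N_i$ with means $s_i=np_i$, $i\ge0$. Their sum equals $n$ with probability at least $1/(e\sqrt n)$. Given this event they have the law of the sample counts, with $N_0$ counting draws from the diffuse part, and

$$nh^2(P,P_n)=\sum_{i\ge1}(\sqrt{N_i}-\sqrt{s_i})^2+s_0+N_0,\qquad k_n=\sum_{i\ge1}\mathbf 1(N_i\ge1)+N_0 .$$

Without the conditioning, the exponential in (a) is a product of independent factors. Those with $i\ge1$ have mean at most one by (7). The remaining factor has mean $\exp\{s_0(e^{-5/2}-1/2)\}\le1$. By Fatou's lemma the product has mean at most one. Conditioning costs at most the factor $e\sqrt n$.

(b) Embed $\mathbb X$ measurably in the real line. The Dvoretzky–Kiefer–Wolfowitz inequality shows that the supremum in $\Delta$ exceeds $t$ with probability at most $2e^{-nt^2/2}$.

Next, fix $A>0$. Let $R'\le R$ be $p_0$ plus the total mass of the unobserved atoms with $p_i\le A/n$. For $n\ge2$,

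$$\mathbb E\Big[\frac{m_1}n-R'\Big]=\sum_{i\ge1:\,p_i>A/n}p_i(1-p_i)^{n-1}+\sum_{i\ge1:\,p_i\le A/n}p_i^2(1-p_i)^{n-1}\le e^{-A/2}+\frac An .$$

Choose $A$ and then $n_0$ so that this is at most $t/2$. Changing one observation changes $m_1/n-R'$ by at most $(A+2)/n$. The bounded differences inequality completes the proof. ∎

**Proof of Theorem 1.** Under (3), we have $h^2(\tilde p,P_n)=2-2\sum_j\sqrt{w_jn_j/n}$ a.s. Likewise, $\Delta$ computed with $P=\tilde p$ depends only on the pairs $(n_j,w_j)$ and on the unobserved weights. By exchangeability, the posterior laws of both quantities depend on the sample only through its profile.

Let $G(\lambda)$ be the posterior mean of $\exp\{nh^2(\tilde p,P_n)/2\}$. Apply Lemma 1(a) conditionally on $\tilde p$ and average over the prior. This gives

$$\sum_{\lambda:\,M(\lambda)>0}M(\lambda)\,e^{-3k}\,G(\lambda)\le e\sqrt n, \tag{8}$$

where $k$ is the length of $\lambda$. Keeping one term, we get $G(\Lambda_n)\le e\sqrt n\,e^{S_n+3k_n}$. Markov's inequality gives the result. ∎

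**Proof of Theorem 2.** *(i) implies (ii).* Contamination increases $S_n$ by at most $-\log(1-\omega)$, so it preserves (S). It is therefore enough to treat $Q$ itself. For discrete $P_0$, Theorem 1 gives convergence in total variation.

For general $P_0$, apply the argument leading to (8) to Lemma 1(b). For each $t>0$ and large $n$,
$$Q(\Delta>t\mid X_1,\dots,X_n)\le e^{S_n-cn}\to0.$$
Almost surely, $P_n(\{z_j\})\to q_j$ for all $j$, and $\liminf m_1/n\ge q_0$.

Hence, in posterior probability, the first sum in (3) gives mass $q_j+o(1)$ to each $z_j$, while its total mass $1-R$ is at most $1-q_0+o(1)$. It follows that this sum tends to $\sum_jq_j\delta_{z_j}$ in total variation, and that $R\to q_0$.

Let $f$ be bounded and continuous. Given the weights and labels, the integral of $f$ against the rest of (3) has mean $R\int f\,dP^*$. Its variance is at most $\|f\|_\infty^2\Delta$, since every unobserved weight is at most $\Delta$. Thus $\int f\,d\tilde p\to\int f\,d\bar P_0$ in posterior probability, which proves (ii).

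*(ii) implies (iii)* trivially.

*(iii) implies (i).* For $0\le\eta<1$, define a discrete prior $Q^\eta$ as follows. Draw an integer $J$ with $\mathbb P(J=m)\propto m^{-2}$. Take the weights $q_1,q_2,\dots$ together with $J$ weights equal to $q_0/J$. Multiply them all by $1-\eta$ and add $\eta$ to the first.

When $J=n^2$, up to $n$ draws from the $J$ equal atoms are distinct with probability at least $1/2$. The profile law of $Q^\eta$ therefore satisfies

$$M^\eta(\lambda)\ge c\,n^{-4}(1-\eta)^nM_0(\lambda). \tag{9}$$

By (4) and (9), the prior $(Q+Q^0)/2$ satisfies (S). So the common limit in (iii) is the point mass at $\bar P_0$.

Suppose (S) fails. Then $\limsup S_n/n>2b$ with positive probability, for some $b>0$. Take $\eta=1-e^{-b}$. On that event, (4) and (9) show that the posterior weight of $Q^\eta$ in $(Q+Q^\eta)/2$ tends to one along a subsequence.

Assume $q_1<1$. Under the posterior of $Q^\eta$, the measure $\tilde p$ has an atom of mass at least $q'=q_1+\eta(1-q_1)>q_1$. The set of probability measures with such an atom is weakly closed. Indeed, along a weakly convergent sequence, tightness confines these atoms to a compact set, and the portmanteau theorem gives mass at least $q'$ to any of their limit points. This set does not contain $\bar P_0$, contradicting (iii).

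If $q_1=1$, use instead the prior with fixed weights $(1-\eta,\eta)$, which also satisfies (9). Its posterior places mass at least $\min(\eta,1-\eta)$ at a point drawn from $P^*$. It cannot concentrate at $\delta_{z_1}$, and we reach the same contradiction. ∎

**Proof of Theorem 3.** *Sufficiency.* The condition is preserved by contamination, so it is enough to treat $Q$. By (8), the variable $B_n^{-1}e^{-3k_n}G(\Lambda_n)$ has mean at most $e\sqrt n$ under $P_0$. Hence

$$\log G(\Lambda_n)\le\log B_n+3k_n+\tfrac12\log n+O_P(1),$$

and so $\log G(\Lambda_n)=O_P(n\epsilon_n^2)$. Lemma 1(a) with $P=P_0$ gives $h(P_n,P_0)=O_P(\epsilon_n)$. Markov's inequality under the posterior and the triangle inequality yield the rate.

*Necessity.* Suppose the condition fails. Then there is $b>0$ such that, for every $j$, the event $\{\log B_n>j^2n\epsilon_n^2\}$ has probability at least $b$ for infinitely many $n$. Note that $n\epsilon_n^2\to\infty$.

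Start with $\omega_1=1/4$ and $\eta_0=1/2$. At step $j$, choose such an $n=n(j)$, larger than the previous one and large enough that

$$\eta_j:=j\epsilon_n^2\le\eta_{j-1},\qquad\log(1/\omega_j)\le n\epsilon_n^2 .$$

Then set $\omega_{j+1}=\omega_je^{-2n(j)}$.

Let $Q_j$ have the fixed weights $(1-\eta_j)q_i$, $i\ge1$, so that $\tilde p_0=\eta_j$. Let $M_j$ be its profile law. Consider the contamination $(1-\sum_j\omega_j)Q+\sum_j\omega_jQ_j$. At $n=n(j)$, with all profile laws evaluated at $\Lambda_n$, we have:

- $\omega_jM_j/M_0\ge\omega_j(1-\eta_j)^n\ge\max\{\omega_je^{-n},\,e^{-(2j+1)n\epsilon_n^2}\}$;
- $\sum_{i>j}\omega_iM_i/M_0$ has mean at most $2\omega_je^{-2n}$;
- $M/M_0\le e^{-j^2n\epsilon_n^2}$ with probability at least $b$.

So, with probability at least $b-o(1)$, the components $Q_1,\dots,Q_j$ carry posterior weight $1-o(1)$. Under each of them $\tilde p$ has diffuse mass at least $\eta_j$, whence $h^2(\tilde p,P_0)\ge j\epsilon_n^2$. This contamination does not contract at rate $\epsilon_n$. ∎

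**Proof of Proposition 1.** Write $X_l=z_{J_l}$. Let $Z_n$ be the prior mean of $\prod_{l\le n}\tilde p_{J_l}/q_{J_l}$, with the $J_l$ held fixed. Put $U=\{D<\epsilon\}$, and let $y(j)$ be the prior mean of $\log(q_j/\tilde p_j)$ given $U$. By Jensen's inequality,

$$\log(1/Z_n)\le-\log\mathbb P(U)+\sum_{l\le n}y(J_l). \tag{10}$$

The negative part of $y(J_1)$ has mean at most one, and $\mathbb Ey(J_1)\le\epsilon$. In particular $Z_n>0$ a.s.

Summing over the label sequences with a given profile shows that $\mathbb E[Z_n\mid\Lambda_n]\le1/B_n$. Therefore $\mathbb E[B_nZ_n]\le1$.

(i) By the Borel–Cantelli lemma, $B_n\le n^2/Z_n$ a.s. for large $n$. The strong law applied to (10) gives $\limsup n^{-1}\log B_n\le\epsilon$. Since $\epsilon$ is arbitrary, (4) gives (S).

(ii) Take $\epsilon=\epsilon_n^2$. As $\mathbb EZ_n\le1$, inequality (10) gives $\mathbb E\log^+(1/Z_n)\le(C+1)n\epsilon_n^2+1$. Since $B_nZ_n=O_P(1)$, Theorem 3 applies. ∎

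**Proof of Proposition 2.** Let $\mu_n$ be the prior marginal law of the sample. Let $\nu_n$ be its law when the $z_j$ are drawn i.i.d. from $P^*$ and the data are drawn from $\sum_jq_j\delta_{z_j}$. Conditioning on the weights and labels gives $d\mu_n\ge c^{k_n}B_n^{-1}\,d\nu_n$.

Let $G_n$ be the mean of $\exp\{nh^2(\tilde p,P_n)/2\}$ under the chosen version of the posterior. Lemma 1(a) gives $\int e^{-3k_n}G_n\,d\mu_n\le e\sqrt n$. By Markov's inequality under $\nu_n$ and the Borel–Cantelli lemma, a.s. for large $n$,

$$G_n\le n^3B_n(e^3/c)^{k_n}=e^{o(n)}.$$

Hence $h(\tilde p,P_n)\to0$ in posterior probability, a.s. jointly in the locations and the data. Fubini's theorem completes the proof. ∎

**Proof of Theorem 4.** (i) A sample with $k$ distinct values contains $k$ observations without ties. Therefore $M(\lambda)\le\binom nkv_k$, and for discrete $P_0$,

$$S_n\ge\log(1/v_{k_n})-k_n\log(en/k_n)=\log(1/v_{k_n})-o(n)\quad\text{a.s.} \tag{11}$$

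Thus (S) implies (T), and Theorem 2 applies.

(ii) Let $\mathbb P_k$ denote prior probability given that the first $k$ observations are distinct. Let $R$ be the mass of $\tilde p$ outside these observations, so that $\mathbb E_kR=\alpha_k$. We claim that, for every $\epsilon\in(0,1)$,

$$\mathbb P_k(R\le\epsilon)\ge e^{-C_\epsilon k}\quad\text{for all }k\ge1. \tag{12}$$

By Gnedin and Pitman (2006), $Q$ is a mixture of models of the following kind:

- for $\sigma<0$, symmetric Dirichlet distributions with parameter $|\sigma|$ on $x$ species;
- for $\sigma=0$, Dirichlet processes of total mass $\theta$;
- for $\sigma>0$, $\sigma$-stable Poisson–Kingman models conditioned on the total mass $t$.

The mixture may also include two degenerate partitions. The partition into singletons has weight zero, since otherwise $\alpha_k\to1$. The one-block partition matters only for $k=1$, where it gives $R=0$.

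Under $\mathbb P_k$, given the mixing parameter, the law of $R$ is proportional to $(1-r)^{k(1-\sigma)-1}\,dg_z(r)$, where $g_z$ is a distribution function on $[0,1]$. For $\sigma\le0$, Dirichlet conjugacy gives $g_z(r)=r^z$, with $z=|\sigma|(x-k)$ or $z=\theta$. For $\sigma>0$ we have $g_z(r)=F(rt)/F(t)$, where $F$ is the positive $\sigma$-stable distribution function (Pitman, 2003), and we set $z=t^{-\sigma/(1-\sigma)}$. Moreover, $\log F(t)\sim-cz$ as $t\to0$ (Zolotarev, 1986, Section 2.5).

In all three cases, therefore, the following hold for $0<r<1$:

- $z^{-1}\log g_z(r)$ tends, as $z\to\infty$, to a finite limit that is strictly increasing in $r$;
- $g_z(r)\ge e^{-C_r(z+1)}$ for all $z$.

The second property makes the probability in (12) positive, so it suffices to consider large $k$. We may then assume $k(1-\sigma)\ge1$ and $\alpha_k\le1-2b$, for a fixed $b>0$. The latter gives $\mathbb P_k(R\le1-b)\ge b$. On the other hand,

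$$\mathbb P_k(R\le1-b\mid z)\le(2/b)^{k(1-\sigma)}\frac{g_z(1-b)}{g_z(1-b/2)}.$$

By the first property, this is at most $b/2$ whenever $z>Ak$, for a sufficiently large constant $A$. Hence $\mathbb P_k(z\le Ak)\ge b/2$. The factor $(1-r)^{k(1-\sigma)-1}$ is nonincreasing, so $\mathbb P_k(R\le\epsilon\mid z)\ge g_z(\epsilon)$. The second property now yields (12).

Next, the predictive rule gives the probability that $n-k$ further observations contain no new species:

$$\mathbb E_k(1-R)^{n-k}=\frac{V_{n,k}}{v_k}\,(k-k\sigma)_{n-k}.$$

With $d=\lceil1-\sigma\rceil$, we have
$$(k-k\sigma)_{n-k}\le(n-k)!\binom{dn}{dk}\le\frac{n!}{k!}\Big(\frac{en}k\Big)^{dk}.$$
Combining these two displays with (5), (6) and (12),

$$S_n\le\log(1/v_{k_n})-n\log(1-\epsilon)+C_\epsilon k_n+Ck_n\log(en/k_n).$$

Since $\epsilon$ is arbitrary, (T) implies (S).

(iii) By symmetry, the posterior mean after $n$ distinct observations is $\alpha_nP^*+(1-\alpha_n)P_n$. Under consistency it converges weakly to the true distribution, as does $P_n$. Since that distribution differs from $P^*$, we get $\alpha_n\to0$.

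(iv) If $\alpha_k\to0$, then $a_n=\inf_{k\ge\sqrt n}k^{-1}\log(1/v_k)$ increases to infinity. For large $n$ put $\tau_n=\max(n^{-1/4},a_n^{-1/2})$, which decreases to zero. Choose $m_0$ with $4\tau_{m_0}\le1$.

For each $m\ge m_0$, split the mass $4(\tau_m-\tau_{m+1})$ equally among $m$ new atoms. Place the remaining mass at one further point, and call the result $P_0$.

For $n\ge m_0$, the atoms of size at most $1/n$ have total mass at least $4\tau_n$. An atom of size $q\le1/n$ is observed with probability at least $nq/2$, so $\mathbb Ek_n\ge2n\tau_n$. Consequently $k_n\ge n\tau_n\ge\sqrt n$ a.s. for large $n$. By (11),

$$S_n/n\ge\tau_na_n-o(1)\ge\sqrt{a_n}-o(1)\to\infty .$$

Finally, let $Q'$ have the fixed weights $(1-\eta)q_j$, so that $\tilde p\ge\eta P^*$ under its posterior. Its profile law is at least $(1-\eta)^nM_0$. By (4), its posterior weight tends to one a.s., for every $\omega$. ∎

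## Abstract

Species sampling priors define non-dominated models, to which Schwartz's theory does not apply. We prove a substitute, valid for arbitrary weights, together with a converse. Call a prior stably consistent if it remains consistent after mixing with any species sampling prior that has the same prior guess. Stable consistency at a discrete distribution holds if and only if the prior probability of the observed frequencies decays subexponentially almost surely, and it then holds in total variation. At a general distribution, this condition makes the posterior keep the true atoms and replace the diffuse part by the prior guess. We also characterize stable Hellinger rates at discrete distributions, above a floor set by the expected number of distinct values and $\log n$. Finally, every species sampling prior that is stably consistent at all discrete distributions is inconsistent at all diffuse distributions other than its prior guess.
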